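\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\proof}{\noindent{\bf Proof. }}
\newcommand{\qed}{\hfill$\Box$\medbreak}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{{\cal P}}

\title{Iterated Logarithms in Asynchronous Conflict Resolution on Jammed Channels with Simultaneous Successful Transmissions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study deterministic non-adaptive conflict resolution among $n$ stations, at most $k$ of which are active at a time, on a channel that delivers and acknowledges up to $d$ simultaneous messages. When the stations start together, the optimal time is known to be proportional to $1/d$. We show that this law fails when the stations start at arbitrary times, have no global clock, and an adversary may jam an $\eps$ fraction of any $k$ consecutive slots. For fixed $d$, fixed small $\eps>0$, large $k$, and $k^4\le n\le 2^{2^{\sqrt{\log k}}}$, the optimal latency is
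$$k\log n\cdot\log^{(\Theta(d/\eps))}k,$$
where $\log^{(r)}$ is the logarithm iterated $r$ times. The numbers of iterations in our upper and lower bounds agree up to an absolute constant factor. Thus no algorithm attains latency $O(k\log n)$, although this is possible with a global clock, and multiplying $d$ by a suitable constant gives an unbounded speed-up. The same kind of bounds holds without jamming if messages can be withdrawn and each station must first transmit within $Dk$ slots, for a large constant $D$. The lower bound applies to arbitrary schedules. The upper bound is existential.
\end{abstract}

\section{Introduction}
Conflict resolution is the task of letting every station that holds a message deliver it over a shared channel. In the classical model two simultaneous messages destroy each other. Many receivers can instead decode up to $d$ messages at once, and one wants to know how much time this capability saves.

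The answer is known when all active stations start together. Let there be $n$ stations, at most $k$ of them active, each following a fixed schedule until its message is acknowledged. For $d=1$, Koml\'os and Greenberg \cite{kog} showed that $O(k+k\log(n/k))$ slots suffice. De Bonis \cite{deb} asked whether capacity $d$ gives a speed-up linear in $d$. She obtained such a speed-up, together with a lower bound that left a logarithmic gap. Zhang \cite{zha} recently closed the gap: for $d<k$ the optimum is $\Theta((k/d)(1+\log(n/k)))$.

In this paper we ask the same question for stations that are not synchronized and a channel that is not perfectly reliable. Time is divided into slots. Stations are activated at arbitrary times, possibly repeatedly, and at most $k$ are active in any slot. There is no global clock, so a station knows only how many slots have passed since its own activation. An {\em $(\eps,h)$-jammer} may jam at most $\eps h$ out of any $h$ consecutive slots, in the style of the bounded adversary of \cite{ars}. A transmission succeeds if its slot is not jammed and at most $d$ stations transmit in it. A station becomes inactive as soon as it succeeds, and it receives no other feedback.

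A deterministic non-adaptive algorithm gives each station a schedule, which may depend on all the parameters and is restarted at each activation. Its {\em latency} is the largest number of slots for which a station can stay active. We denote the optimal latency by $t_A(k,d,n,\eps,h)$.

The closest earlier results concern $d=1$ and no jamming. With a global clock, De Marco and Kowalski \cite{dk} obtained latency $O(k\log n\log\log n)$, even for unknown $k$. Without a global clock and for known $k$, De Marco, Kowalski and Stachowiak \cite{dks} obtained $O(k\log k\log n)$, to be compared with the lower bound $\Omega(k\log(n/k))$ inherited from simultaneous starts \cite{cms}. For randomized algorithms, the role of the clock is studied in \cite{cai} and trade-offs between jamming and throughput in \cite{cjz}.

\subsection{Our results}
Logarithms are in base 2. We write $\log^{(r)}$ for the $r$-fold iterated logarithm and $\log^*k$ for the least $r$ with $\log^{(r)}k\le1$. Our main result is Theorem \ref{thm:lower}. Theorem \ref{thm:upper} shows that its unusual form is the right one.

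\begin{theorem}\label{thm:upper}
Let $2\le k\le n$, $1\le d,h\le k$ and $1\le r\le\log^*k$ be integers, and let $\rho=\max\{1,r/d\}$. If $0\le\eps\le2^{-21}/\rho$, then, with an absolute implied constant,
$$t_A(k,d,n,\eps,h)=O\Big(\rho\,\frac kd\,\log n\,\lceil\log^{(r)}k\rceil+h\log k\Big).$$
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $d\ge1$, $0<\eps\le1$ and $r=\lceil100d/\eps\rceil$. Suppose that $\log^{(r)}k\ge r$, that $k/\log k\le h\le k$, and that
\begin{equation}\label{eq:range}
k^4\le n\le2^{2^{\sqrt{\log k}}}.
\end{equation}
Then $t_A(k,d,n,\eps,h)>k\log n\cdot\log^{(r)}k$. This holds even if at most $k/2$ stations are ever activated, each of them once.
\end{theorem}

\begin{corollary}\label{cor}
Fix $0<\eps\le2^{-21}$, let $k\to\infty$, and let $n$ satisfy (\ref{eq:range}).
\begin{itemize}
\item[(a)] For fixed $d$,
$$k\log n\cdot\log^{(\lceil100d/\eps\rceil)}k<t_A(k,d,n,\eps,k)=O\big(k\log n\cdot\log^{(\lfloor2^{-21}d/\eps\rfloor)}k\big).$$
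In particular, $t_A(k,d,n,\eps,k)/t_A(k,2^{28}d,n,\eps,k)\to\infty$.
\item[(b)] For $h=\lceil k/d\rceil$, the optimal latency is $O((k/d)\log n)$ if $\log^*k\le d\le k$, and it is $\omega(k\log n)$ if $d\le(\eps/200)\log^*k$.
\end{itemize}
\end{corollary}
The upper bounds follow from Theorem \ref{thm:upper} with $r=\lfloor2^{-21}d/\eps\rfloor$ and $r=\log^*k$, respectively. The lower bounds follow from Theorem \ref{thm:lower}, since for large $k$ one has $\log^{(r)}k\ge\log^*k$ whenever $r\le\lceil(\log^*k)/2\rceil$.

Part (a) says that the speed-up is not linear in $d$: the capacity determines how many times the logarithm is iterated. Part (b) says that $\Theta(\log^*k)$ is the capacity at which the synchronous bound is recovered. Jamming alone does not cause the loss, because with a global clock the latency in (a) is $O(k\log n)$ (see Section \ref{sec:bounds}). For $d=1$ and no jamming, Theorem \ref{thm:upper} gives the bound of \cite{dks} at $r=1$, and $O(k\log n\log^*k)$ at $r=\log^*k$.

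The phenomenon also occurs without a jammer. A message is {\em withdrawn} if its station is deactivated before succeeding, for instance by a crash.

\begin{theorem}\label{thm:withdraw}
Fix positive integers $d,D$ with $dD\ge2^{23}$. Suppose that there is no jamming, that messages may be withdrawn at any time, and that every schedule must contain a transmission in its first $Dk$ slots. For large $k$ and $n$ as in (\ref{eq:range}), the optimal latency exceeds $k\log n\cdot\log^{(200d^2D)}k$ and is $O\big(k\log n\cdot\log^{(\lfloor2^{-23}d^2D\rfloor)}k\big)$.
\end{theorem}

The lower bound works as follows. The jammer keeps a population of stations active until they transmit frequently. The population is chosen so that it then collides with itself for a while, which frees the jammer to raise a second population in a much shorter time. Each population occupies a further $\Theta(\eps/d)$ fraction of the slots and costs one exponential in the time scale. After $O(d/\eps)$ populations the channel is completely blocked.

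Self-colliding sets made of $d+1$ groups with the same transmissions come from the work on locally thin families \cite{afk,csr,deb}. Here we need such sets to contain a prescribed random sample, and we obtain them from the sunflower lemma. In the upper bound, the gradual increase of the transmission frequency follows \cite{kog,dks}, and the mixed-radix patterns are in the spirit of the protocol sequences of Massey and Mathys \cite{mm}.

Section \ref{sec:struct} introduces the structures behind the two bounds, and Section \ref{sec:bounds} proves the theorems.

\section{Combinatorial Structures}\label{sec:struct}
All intervals are intervals of integers, and $L=\log n$. An algorithm is a $t\times n$ Boolean matrix. We let $C_x\subseteq[1,t]$ be the set of rows in which column $x$ has a 1. If station $x$ is activated at time $\sigma$, it is active from slot $\sigma+1$ up to and including the slot of its first success. While active, it transmits in slot $\sigma+a$ if and only if $a\in C_x$. Each activation is called a {\em packet}. Executions begin with no active station.

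\begin{definition}
A $t\times n$ Boolean matrix is an $(\eps,h)$-resistant asynchronous KG $(k,d,n)$-code if no packet is active for more than $t$ slots, in any execution with an $(\eps,h)$-jammer and at most $k$ active stations per slot.
\end{definition}
The minimum length of such a code is $t_A(k,d,n,\eps,h)$.

\paragraph{Layered codes.}
Let the parameters be as in Theorem \ref{thm:upper}, and let $C\ge2^{10}$ be an absolute constant to be chosen later. Let $\lambda$ be the largest power of 2 not exceeding $2^{-10}/\rho$. Let $U$, $H$ and $h'$ be the smallest powers of 2 that are at least $2^{10}k/d$, $CL$ and $h$, respectively. Put $F=U/\lambda$ and $Q=\lceil\log^{(r)}k\rceil$. Then
\begin{equation}\label{eq:par}
r\lambda\le2^{-10}d,\qquad\eps\le2^{-10}\lambda,\qquad F<2^{22}\rho k/d.
\end{equation}
Define $K_1=1$ and $K_{i+1}=2^{32Q\sqrt{K_i}}$, and let $m$ be the largest index with $K_m\le\sqrt U$. For $1\le i\le m$ put
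$$p_i=\frac{K_i}{2F},\quad b_i=2^{2i+13},\quad g_i=\prod_{j=i+1}^mb_j,\quad f_i=\frac{b_i}{p_i},\quad\ell_i=\max\{Hf_i,f_1,h'\}.$$
Put also $p_0=1/F$, $b_0=g_0=1$, $f_0=F$ and $\ell_0=\ell_1$. The numbers $K_i,p_i,b_i,g_i,f_i,\ell_i$ are all powers of 2.

An {\em $i$-line} is an arithmetic progression with $b_i$ terms and difference $g_i$. An interval whose length is a multiple of $g_ib_i$ has a {\em canonical partition} into $i$-lines: cut it into pieces of length $g_ib_i$ and split each piece into residue classes modulo $g_i$. We use two facts.
\begin{itemize}
\item[(L1)] An $i$-line meets at most two members of a canonical partition into $i$-lines.
\item[(L2)] If $i\ne j$, an $i$-line and a $j$-line have at most one common element.
\end{itemize}
Fact (L2) holds because 0-lines are singletons, and for $1\le i<j$ the diameter of a $j$-line is less than $g_jb_j\le g_i$.

The rows of a {\em layered code} consist of $F$ zero rows followed by {\em levels} $0,1,\ldots,m$. Level $i$ is a sequence of {\em stages} of $\ell_i$ rows each, and every stage has a {\em density}.
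\begin{itemize}
\item Level 0 has two stages, both of density $p_0=2p_1$.
\item For $1\le i<m$, the stages of level $i$ have densities $p_i,2p_i,4p_i,\ldots,2p_{i+1}$.
\item The stages of level $m$ have densities $p_m,2p_m,4p_m,\ldots,2\lambda$.
\end{itemize}
A stage of level $i$ and density $p$ is cut into {\em frames} of $b_i/p$ rows. In each frame, the 1's of each column form exactly one of the $1/p$ lines of the canonical partition of the frame into $i$-lines. The following claim, proved in the Appendix, shows in particular that this is well defined.

\begin{claim}\label{cl:par}
One has $m\le r$, $\ell_0\ge\cdots\ge\ell_m$, $\ell_i\ge Hf_i$ and $p_i\le\lambda$. Every $f_j$ divides every $\ell_i$, and $g_i$ divides $1/p$ for every density $p$ of level $i$. A layered code has length $t=O(QHF+h\log k)$.
\end{claim}

\begin{definition}\label{def:spread}
An $i$-configuration consists of a set $O$ of at most $2\lambda/p_i$ distinct stations and, for each $x\in O$, an activation time and a non-empty interval $I_x\subseteq I=[0,\ell_i)$ throughout which the schedule of $x$ is in level $i$. For every $z\in I$, the densities at $z$ of the stations with $z\in I_x$ must add up to a number in $[\lambda/4,\lambda]$.

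A set $G\subseteq I$ is good for the configuration if
\begin{itemize}
\item[(i)] in each $z\in G$, exactly one station with $z\in I_x$ is scheduled to transmit;
\item[(ii)] for $1\le j\le m$, $j\ne i$, each line of the canonical partition of $I$ into $j$-lines contains at most $\lambda b_j+2^{j+3}$ slots of $G$.
\end{itemize}
A layered code is spread if, for $0\le i\le m$, every $i$-configuration has a good set of size at least $\lambda\ell_i/16$.
\end{definition}

\begin{theorem}\label{thm:correct}
A spread layered code is an $(\eps,h)$-resistant asynchronous KG $(k,d,n)$-code. This remains true if messages may be withdrawn.
\end{theorem}
\proof
Fix an execution. For $i\ge1$, let $\Lambda_i(z)$ be the sum of the densities of the active packets that are in level $i$ in slot $z$. Define $\Lambda_0(z)$ in the same way, counting only the second stage of level 0. We prove that
\begin{equation}\label{eq:inv}
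\Lambda_i(z)\le\lambda\qquad\mbox{for all $i$ and $z$.}
\end{equation}
This suffices, since it implies that no packet reaches the last stage, whose density is $2\lambda$.

Let $j\ge1$. A packet that enters level $j$ during $(z,z+\ell_j]$ is in the last stage of level $j-1$ in slot $z$, and that stage has density $2p_j$. Hence:
\begin{itemize}
\item[($*$)] If (\ref{eq:inv}) holds in slot $z$, then at most $2\lambda/p_j$ packets are active in level $j$ at some time in $[z,z+\ell_j)$, and all of them are active in slot $z$.
\end{itemize}
Suppose that (\ref{eq:inv}) first fails in some slot, for level $i$. Write $\ell=\ell_i$, number the slots so that this is slot $\ell$, and let $I=[0,\ell)$. We first exhibit an $i$-configuration.

If $i=0$, more than $\lambda F=U$ packets are in the second stage in slot $\ell$. Let $O$ consist of $U$ of them, with $I_x=I$. Their total density is $\lambda$ throughout $I$.

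If $i\ge1$, let $O$ consist of all packets that are active in level $i$ during $I$, and let $I_x$ be the slots of $I$ in which this happens. By ($*$) there are at most $2\lambda/p_i$ of them, and they belong to distinct stations. Their total density is at most $\lambda$ throughout $I$. The packets that are in the first stage of level $i$ in slot $\ell$ were counted in $\Lambda_{i-1}(0)$ with twice that density, so they contribute at most $\lambda/2$ to $\Lambda_i(\ell)$. The remaining packets contribute more than $\lambda/2$. They were in level $i$ throughout $I$, with at least half their final density. So the total density is at least $\lambda/4$ throughout $I$.

Let $G$ be a good set of size at least $\lambda\ell/16$, and put $\nu=2^{-10}\lambda\ell$, so that $|G|\ge64\nu$. We bound the number of interfering transmissions in $G$.

Cut $I$ into pieces of length $F$. Because of the initial zero rows, a packet that transmits in a piece is active in its first slot. So there are at most $k$ such packets, each with at most two level-0 transmissions in the piece. Level 0 therefore makes at most $2k\ell/F\le2d\nu$ transmissions in $I$.

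Now let $j\ge1$, $j\ne i$. Cutting $I$ into pieces of length $f_j$ and applying ($*$), we see that at most $(\ell/f_j)(2\lambda/p_j)=2\lambda\ell/b_j$ packets are active in level $j$ during $I$. For each of them this happens in an interval of $I$, and all but two of its frames that meet the interval lie inside it. A frame lying inside contributes $b_j$ to $\sum_{z\in I}\Lambda_j(z)\le\lambda\ell$. Thus the level-$j$ transmissions in $I$ come from at most $5\lambda\ell/b_j$ frames. By (L1), each frame has at most $2(\lambda b_j+2^{j+3})$ transmissions in $G$. By (\ref{eq:par}), the total over all such $j$ is at most
\begin{equation}\label{eq:other}
\sum_{j=1}^m10\lambda\ell\,(\lambda+2^{-j-10})\le10\lambda\ell\,(r\lambda+2^{-10})\le20d\nu.
\end{equation}

Consequently at most $22\nu$ slots of $G$ contain $d$ or more transmissions besides the one given by condition (i). At most $\eps h\lceil\ell/h\rceil\le2\nu$ slots of $G$ are jammed. In each of the remaining slots, at least $40\nu$ in number, a packet of $O$ succeeds. But a packet succeeds only once, and $|O|\le2\lambda/p_i\le2\lambda\ell/H\le2\nu$. This contradiction proves (\ref{eq:inv}). The argument allows packets to disappear at any time.
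\qed

\paragraph{Plans.}
The lower bound uses the following structure.
\begin{definition}
A plan is a set of distinct stations, each with an activation time and an initial segment of its scheduled transmissions. These are the transmissions of the plan. Given a set of jammed slots, a slot is blocked if it is jammed or contains at least $d+1$ transmissions of the plan.
\end{definition}

\begin{lemma}\label{lem:plan}
Suppose that every transmission of a plan lies in a blocked slot. If the stations are activated according to the plan, then no transmission in a blocked slot succeeds, even if further stations are activated.
\end{lemma}
\proof
Consider the first blocked slot with a success. It is not jammed, so $d+1$ stations have planned transmissions in it. All their earlier transmissions are planned too, so they lay in earlier blocked slots and failed. These stations are therefore still active, and they collide.
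\qed

\section{Upper and lower bounds}\label{sec:bounds}
We use two standard results. McDiarmid's inequality \cite{mcd} concerns a function of $N$ independent variables that changes by at most $c$ when one variable changes. Such a function exceeds its mean by at least $y$ with probability at most $\exp(-2y^2/(Nc^2))$, and the same holds for falling below the mean. The sunflower lemma \cite{er} states that among more than $\beta!\,(q-1)^\beta$ distinct sets of size $\beta$ there are $q$ that form a {\em sunflower}. This means that any two of them intersect in the same set, the {\em kernel}. The differences between these sets and the kernel are the {\em petals}, which are non-empty and pairwise disjoint.

\begin{theorem}\label{thm:exists}
If $C$ is a sufficiently large absolute constant, a spread layered code exists.
\end{theorem}
\proof
Choose the line of each column in each frame uniformly and independently. An entry in a stage of density $p$ is then 1 with probability $p$. Fix an $i$-configuration, write $\ell=\ell_i$, and let $X$ be the maximum size of a good set. We count only the transmissions of each $x\in O$ inside $I_x$.

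A slot of total density $\mu\in[\lambda/4,\lambda]$ contains exactly one transmission with probability at least $\mu(1-\mu)\ge3\lambda/16$. Start from the set of all slots with exactly one transmission.

Let $B$ be a line of the canonical partition of $I$ into $j$-lines, where $j\ge1$ and $j\ne i$, and let $Z$ be the number of transmissions in $B$. By (L2), $Z$ is a sum of independent indicators, one for each frame. Its mean and variance are thus at most $\lambda b_j$. Condition (ii) for $B$ can be enforced by deleting at most $(Z-\lambda b_j-2^{j+2})^+$ slots. Since $(y-a)^+\le y^2/(4a)$ for $a>0$, this has expectation at most $\lambda b_j/2^{j+4}$. There are $\ell/b_j$ such lines, so
$$E[X]\ge\frac{3\lambda\ell}{16}-\sum_{j\ge1}\frac{\lambda\ell}{2^{j+4}}=\frac{\lambda\ell}8.$$
The variable $X$ depends on at most $\lambda\ell/b_i+2|O|\le5\lambda\ell/b_i$ frames, and changing one of them changes $X$ by at most $2b_i$. Hence
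$$Pr\{X<\lambda\ell/16\}\le\exp\Big(-\frac{\lambda\ell}{2560\,b_i}\Big)\le\exp\Big(-\frac H{2560}\cdot\frac\lambda{p_i}\Big).$$
There are at most $(2nt^3)^{2\lambda/p_i}$ $i$-configurations. By Claim \ref{cl:par}, $t=O(Cn^4)$ and $\lambda/p_i\ge1$. As $H\ge C\log n$, for large $C$ the probability that some $i$-configuration fails is at most $1/(2n)$. There are $m+1\le n$ levels, so with positive probability none fails.
\qed

Theorem \ref{thm:upper} follows from Theorems \ref{thm:correct} and \ref{thm:exists}, Claim \ref{cl:par}, and (\ref{eq:par}).

If all packets are activated together, they are always in the same level, and the transmissions counted in (\ref{eq:other}) do not occur. We may then carry out the construction with 1 in place of $\rho$ and with $r=\log^*k$. This gives length $O((k/d)\log n+h\log k)$ for every $\eps\le2^{-21}$. With a global clock the same bound holds for arbitrary activation times, since a packet can wait for the next multiple of the length.

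\bigskip
\noindent{\bf Proof of Theorem \ref{thm:lower}.}
Let $S=\log^{(r)}k\ge r\ge100$. Suppose that a code of length $t=\lfloor SkL\rfloor$ exists; a shorter code can be padded with zero rows. We build an execution in which some station never succeeds.

{\em Parameters.} Put
$$\delta=\Big\lfloor\frac{\eps h}{50d}\Big\rfloor,\qquad R=\Big\lfloor\frac h\delta\Big\rfloor-4,\qquad\theta=\frac\delta S,\qquad y_0=S,\qquad y_i=2^{y_{i-1}^2}.$$
Then $h/\delta\le r$ and $1\le R\le r-4$. From $4y_0^2\le2^S$ and $4y_i^2\le2^{4y_{i-1}^2}$ we get $4y_i^2\le\log^{(r-1-i)}k$. Therefore, for $0\le i\le R$,
$$d+1,\ 1/\eps,\ R\ \le\ S\ \le\ y_i\ \le\ \log\log k,\qquad\delta\ge\theta\ge h/S^2\ge k/L^2.$$
Also $4\log k\le L\le2^{\sqrt{\log k}}$. The hypothesis makes $k$ larger than a tower of a hundred 2's, so $L^{10}\le k^{0.01}$. We use these relations freely.

A {\em block} is an interval $[ah,(a+1)h)$ with $a$ an integer. Jamming at most $25d\delta\le\eps h/2$ slots in each block is allowed. For $0\le i\le R$ let
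$$W_i=h\lceil t/(hy_i)\rceil,\qquad I_i=[-W_i,0).$$
Each $I_i$ is a union of blocks, $t/y_i\le W_i\le2t/y_i$, and $W_i\le W_{i-1}/2$ for $i\ge1$.

Every $C_x$ has more than $\eps h\ge k^{0.9}$ elements in some interval of length $h$. Otherwise we could activate $x$ alone and jam all its transmissions.

The next claim provides one population. Transmissions are counted with multiplicity.

\begin{claim}\label{cl:pop}
Let $1\le i\le R$, and let $\Gamma\subseteq I_{i-1}$ have exactly $\gamma=h-(i-1)\delta$ slots in each block of $I_{i-1}$. Let at most $k/2$ stations be forbidden. There is a plan on at most $4(d+1)k/S^4$ other stations, with all its transmissions in negative slots, such that:
\begin{itemize}
\item[(a)] each block before $I_{i-1}$ contains at most $(d+1)\theta$ transmissions;
\item[(b)] each block of $I_{i-1}$ contains at most $11(d+1)\delta$ transmissions in slots of $\Gamma$;
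\item[(c)] in each block of $I_i$, at least $\delta$ slots of $\Gamma$ contain a transmission;
\item[(d)] in each block of $I_i$, at most $(d+1)\theta$ slots contain between $1$ and $d$ transmissions.
\end{itemize}
\end{claim}
\proof
{\em Step 1: choosing where to cut the schedules.} Write $W=W_i$. For an integer $1\le w\le L$, let $a_x(w)$ be the least $a$ with $|C_x\cap(a-W,a]|\ge w$. It exists by the observation above. Put
$$q=\lceil4S^2\rceil,\qquad N=\lceil2y_{i-1}\rceil,\qquad w_0=\lceil S^5L/y_i\rceil.$$
Since $(8+9y)\log y\le y^2$ for $y\ge100$, we have
$$w_0q^N\le2S^{5+9y_{i-1}}L/y_i\le L/S^2.$$
For each $x$, the numbers $a_x(w_0q^j)$, $0\le j\le N$, are non-decreasing and lie in $[1,t]$. Two consecutive ones differ by at most $t/N\le W_{i-1}/2$. Hence there are a value $w=w_0q^j$, $j\ge1$, and a set $P$ of at least $(n-k)/N\ge n^{0.9}$ non-forbidden stations such that
\begin{equation}\label{eq:ramp}
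a_x(w)-a_x(w/q)\le W_{i-1}/2\qquad\mbox{for all }x\in P.
\end{equation}
Write $a_x=a_x(w)$ and $D_x=C_x\cap[1,a_x]$. An interval of length $W$ contains at most $w$ elements of $D_x$. It contains exactly $w$ if it ends at $a_x$, and fewer than $w/q$ if it ends before $a_x(w/q)$.

For each $x\in P$ choose $e_x\in[-W,W)$ uniformly and independently. Assign $x$ the activation time that places row $a_x$ in slot $e_x$. Its planned transmissions are those of $D_x$ that fall in negative slots. They lie in $[-2t,0)$, an interval that meets at most $L^3$ blocks. At most $w$ of them lie in any one block, and at most $w$ lie in $I_i$.

Station $x$ has a planned transmission in a slot $z<0$ with probability
$$\frac{|D_x\cap(a_x+z-W,\,a_x+z+W]|}{2W}.$$
This is always at most $w/W$, and it is at least $w/(2W)$ for $z\in I_i$. For $z<-W_{i-1}$ it is at most $w/(qW)$, by (\ref{eq:ramp}) and $W\le W_{i-1}/2$.

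\smallskip
{\em Step 2: a random sample.} Let $s$ be the least integer for which $\mu=sw/(2W)$ satisfies $\mu\gamma\ge4\delta$. Then $\mu\gamma\le4\delta+w\le5\delta$. As $\gamma\ge5\delta$, we get $\mu\le1$ and
$$s\le2W/w_0\le4k/S^4.$$
Fix $s$ disjoint subsets of $P$, each of size at least $n^{0.9}/k$. Form $A$ by choosing one station uniformly from each, independently of each other and of the $e_x$. The planned transmissions of $A$ have the following expectations.
\begin{itemize}
\item A block before $I_{i-1}$ contains at most $2\mu h/q\le\theta/2$ of them.
\item A block of $I_{i-1}$ contains at most $2\mu\gamma\le10\delta$ of them in slots of $\Gamma$.
\item In a block of $I_i$ they occupy at least $(1-e^{-\mu})\gamma\ge\mu\gamma/2\ge2\delta$ slots of $\Gamma$.
\end{itemize}
Each of these quantities is a function of $s\le k$ independent pairs $(x,e_x)$, and changing one pair changes it by at most $L$. So it deviates by $\theta/2$ in a given direction with probability at most $\exp(-k/(2L^6))$. With probability greater than $1/2$, therefore, $A$ satisfies (c), and it satisfies (a) and (b) without the factors $d+1$.

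\smallskip
{\em Step 3: sunflowers for all subsets of the sample.} Condition on all the $e_x$. A block of $I_i$ is {\em dense} for $B\subseteq P$ if $B$ has more than $\theta$ planned transmissions in it. The {\em signature} of $B$ records $|B|$ and the number of planned transmissions of $B$
\begin{itemize}
\item in each block, and in the intersection of each block with $\Gamma$;
\item in each slot of each block that is dense for $B$.
\end{itemize}
Call $B$ {\em rigid} if it has a dense block and belongs to no sunflower of $2k$ subsets of $P$ with a common signature.

We count the rigid sets of size $\beta\le k$. The existence of a dense block implies $\beta\ge\theta/L\ge k/L^3$. So the block counts take at most $(kL+1)^{2L^3}\le2^\beta$ values. They determine the dense blocks, which together contain at most $(\beta w/\theta)h\le\beta wS^2$ slots. The counts in these slots add up to at most $\beta w$, so they take at most
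$$\big(e(S^2+1)\big)^{\beta w}\le n^{\beta/100}$$
values, where we used $w\le L/S^2$. Hence there are at most $n^{\beta/10}$ signatures. By the sunflower lemma, each belongs to at most $\beta!\,(2k)^\beta\le(2k^2)^\beta$ rigid sets.

A given set of size $\beta$ is contained in $A$ with probability at most $(kn^{-0.9})^\beta$. As $n\ge k^4$, the probability that $A$ contains a rigid set is at most
$$\sum_{\beta\ge1}\big(2k^3n^{-0.8}\big)^\beta<\frac12.$$
We can thus fix the $e_x$ and $A$ so that the conclusions of Step 2 hold and $A$ has no rigid subset.

\smallskip
{\em Step 4: completing the sample.} Start with the plan formed by $A$, and set $B=A$. While $B$ has a dense block, take a sunflower of $2k$ sets with a common signature, one of which is $B$. Add to the plan $d$ of its petals that contain no forbidden station and no station already in the plan. Then replace $B$ by the kernel.

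In each round, $B$ loses its own petal and the plan gains $d$ petals of the same size. So the process ends, and the plan never has more than $(d+1)s\le k/2$ stations. At most $k$ of the $2k$ disjoint petals are ever unavailable, so the required ones exist.

The recorded counts are additive over disjoint sets. Hence all petals of one sunflower have the same count in each block, in its intersection with $\Gamma$, and in each slot of the blocks that are dense for $B$. The block counts of the final plan are thus at most $d+1$ times those of $A$, which gives (a) and (b). Property (c) is inherited from $A$.

For (d), fix a block of $I_i$ and let $B'$ be the first value of $B$ for which it is not dense. Each petal removed earlier, together with its $d$ companions, puts a multiple of $d+1$ transmissions in every slot of the block. The remaining transmissions in the block come from $B'$ and from companions of petals inside $B'$. There are at most $(d+1)\theta$ of them.
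\qed

The last claim turns a short interval of blocked slots into a long one.

\begin{claim}\label{cl:last}
Let at most $k/2$ stations be forbidden. There is a plan $\PP^*$ on at most $k^{0.6}$ other stations that has at most $\delta$ transmissions before $I_R$, none after slot $t$, and at least $d+1$ in every slot of $[0,t]$.
\end{claim}
\proof
Let $v_0=\lceil\sqrt k\rceil$, $q=\lceil L^7\rceil$ and $N=\lceil y_R\rceil$. By (\ref{eq:range}) and $y_R\le\log\log k$, we have $v_0q^N\le k^{0.9}\le|C_x|$ for all $x$. The pigeonhole argument of Step 1 gives a value $v=v_0q^j$, $j\ge1$, and at least $k$ non-forbidden stations whose $(v/q)$-th and $v$-th transmissions are at most $t/N\le W_R$ slots apart.

Take $s=\lceil2tL^2/v\rceil\le k^{0.6}$ of them. Independently for each, place its $v$-th transmission in a uniform slot of $[0,2t)$. Plan those of its first $v$ transmissions that do not fall after slot $t$.

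Fewer than $v/q$ transmissions of each station precede $I_R$, for a total of at most $3tL^2/q\le k/L^2\le\delta$. Each station has a planned transmission in a given slot of $[0,t]$ with probability $v/(2t)$. So the number of transmissions in that slot is binomial with mean at least $L^2$. By the Chernoff bound it is at most $d$ with probability at most $e^{-L^2/8}<1/(t+1)$. Some choice therefore works for all these slots.
\qed

We now assemble the execution. Let $\Gamma_0=I_0$. For $i=1,\ldots,R$, apply Claim \ref{cl:pop} to $\Gamma_{i-1}$, forbidding the stations already used, and call the resulting plan $\PP_i$. By (c), we can obtain $\Gamma_i$ from $\Gamma_{i-1}\cap I_i$ by deleting from each block exactly $\delta$ slots that contain a transmission of $\PP_i$. Then $\Gamma_R$ has $h-R\delta<5\delta$ slots in each block of $I_R$. Finally take $\PP^*$ from Claim \ref{cl:last}, again on new stations. The union of these plans has at most $4k/S^2+k^{0.6}\le k/2-1$ stations.

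Jam the following slots:
\begin{enumerate}
\item for each $i$, the slots before $I_{i-1}$ with a transmission of $\PP_i$, and the slots of $I_i$ with between 1 and $d$ transmissions of $\PP_i$;
\item for each $i$, the slots of $\Gamma_{i-1}\setminus I_i$ with a transmission of $\PP_i$;
\item the slots of $\Gamma_R$;
\item the slots before $I_R$ with a transmission of $\PP^*$.
\end{enumerate}
In any block, rule 1 jams at most $R(d+1)\theta\le(d+1)\delta$ slots. The sets $I_{i-1}\setminus I_i$ and $I_R$ are disjoint unions of blocks, so rules 2 and 3 together jam at most $11(d+1)\delta$ slots of the block. Rule 4 jams at most $\delta$. The total is at most $25d\delta$, which is allowed.

We show by induction on $i$ that all slots of $I_i\setminus\Gamma_i$ are blocked. This is trivial for $i=0$. If it holds for $i-1$, then rules 1 and 2 ensure that every transmission of $\PP_i$ lies in a blocked slot. By the definition of $\Gamma_i$, the statement then holds for $i$.

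With rule 3, all of $I_R$ is blocked. So is $[0,t]$, and with rule 4 every transmission of $\PP^*$ lies in a blocked slot. Lemma \ref{lem:plan} applies to the union of the plans. One further station, activated at time 0, transmits only in $[1,t]$ and never succeeds.
\qed

\noindent{\bf Proof of Theorem \ref{thm:withdraw}.}
For the upper bound, take a spread layered code with $\eps=0$, $h=1$ and $r=\lfloor2^{-23}d^2D\rfloor\ge d$. By (\ref{eq:par}), every station transmits within $2F\le2^{23}kr/d^2\le Dk$ slots. Theorem \ref{thm:correct} allows withdrawals.

For the lower bound, put $\eps=1/(2dD)$ and $h=k$. Given a matrix with at most $k\log n\cdot\log^{(200d^2D)}k$ rows, the proof of Theorem \ref{thm:lower} yields a failing execution with at most $k/2$ stations and $O(t)$ jammed slots. Replace each jammed slot $z$ by $d$ new stations. Activate them so that their first transmission falls in $z$, and withdraw their messages right after $z$. The original stations behave exactly as before. The new stations that are active in a given slot belong to jammed slots in an interval of length $Dk$, so there are at most $dD\eps k=k/2$ of them.
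\qed

\section{Conclusions}
Without a global clock and under a small constant rate of jamming, the benefit of $d$ simultaneous successful transmissions is not a factor $d$. In the range (\ref{eq:range}) and for fixed $d$, the overhead over $k\log n$ is a logarithm iterated $\Theta(d/\eps)$ times.

The result is asymptotic: the lower bound needs extremely large $k$, and the exact number of iterations is not determined. We also have not decided whether latency $O(k\log n)$ is possible for fixed $d$ when there is no jamming and no restriction on the first transmission. A negative answer would follow if recently activated stations could always play the part of the jammer in the proof of Theorem \ref{thm:lower}.

\section*{Appendix}
\subsection*{Proof of Claim \ref{cl:par}}
Let $u_i=Q\sqrt{K_i}$. Then $u_1\ge\log^{(r)}k$ and $u_{i+1}\ge2^{u_i}$, so $u_r\ge\log k$. Hence $K_{r+1}\ge k^{32}>\sqrt U$, which gives $m\le r$.

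By induction $\sqrt{K_i}\ge8^{i-1}\ge i$. Therefore
$$K_ib_{i+1}\le2^{2\sqrt{K_i}}\cdot2^{17\sqrt{K_i}}\le K_{i+1}.$$
It follows that $g_1\le K_m$, and that $f_i=2Fb_i/K_i$ is non-increasing for $i\ge1$. Also $f_0\le f_1$. Thus the $\ell_i$ are non-increasing, $\ell_i\ge Hf_i$, and $f_j\le f_1\le\ell_i$. As these numbers are powers of 2, $f_j$ divides $\ell_i$.

We have $p_i\le\sqrt U/F\le\lambda$. For $1\le i<m$, a density $p$ of level $i$ is at most $K_m/F$, so $1/p\ge U/K_m\ge K_m\ge g_i$. For $i\in\{0,m\}$ we have $g_i=1$ and $p\le1$. In all cases $g_i$ divides $1/p$.

For $1\le i<m$, level $i$ has $\log(K_{i+1}/K_i)+2$ stages. Level $m$ has $\log(U/K_m)+3$ stages, and $U<K_{m+1}^2$. So each level $i\ge1$ has $O(Q\sqrt{K_i})$ stages, and all levels together have $O(\log U+m)=O(\log k)$. Using $\ell_i\le Hf_i+f_1+2h$ for $i\ge1$, $\ell_0=\ell_1$ and $H\ge\log k$, we obtain
$$t=O\Big(QHF\sum_{i\ge1}\frac{4^i}{\sqrt{K_i}}+(F+h)\log k\Big)=O(QHF+h\log k).$$
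\qed
\end{document}
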